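# Short Lists of Threshold Trees: *The Randomness Cost of Data-Oblivious Explainability*

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explainable clustering assigns points to $k$ centers in $\mathbb R^d$ through a tree of axis-aligned tests, with one leaf per center. For $k$-medians, a random tree drawn from the centers alone is known to raise the expected cost by a factor of at most $(1+o(1))\ln k$. We ask how many different trees such a distribution must contain. We prove that, for every $\varepsilon>0$ and every set of centers, some distribution on at most $m$ trees has factor
$$(1+\varepsilon)\ln k+O_\varepsilon(1+kd/m)$$
on all datasets simultaneously. For $d\ge 36\ln k$ we give a matching lower bound, so the best worst-case factor is $\Theta(\log k+kd/m)$ for every $m$. In these dimensions, $\Theta(kd/\log k)$ trees are necessary and sufficient for a logarithmic factor. The sharp upper bound is an existence result; a deterministic polynomial-time construction attains $O(\log^2k+kd/m)$. For $\ell_p^p$ objectives, the best factor is $\Theta_p(k^pd/m)$ when $d\ge36\ln k$ and $m\le kd/\ln k$.

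## 1 Introduction

A decision rule often has to be approved before anyone sees the data on which it will run. Explainable clustering [2] suits this requirement unusually well. Given reference centers, the Random Thresholds algorithm builds a decision tree without reading a single data point. Its expected $k$-medians cost is at most $1+H_{k-1}$ times the reference cost, where $H_n$ is the $n$th harmonic number [7].

Kulkarni's report on the Algorithmist system [1] studies explainable clustering under the added requirements of privacy and determinism. Its Appendix D obtains privacy from *data-oblivious conversions*, which ignore the data but are randomized. Its Appendix F obtains determinism by optimizing over trees, which requires reading the data. Each result gives up the feature on which the other depends.

This suggests a quantitative question that, to our knowledge, has not been asked. *How close to deterministic can a data-oblivious conversion be?* We measure closeness by the number of trees the conversion can output. A short list of trees can be published and audited in full. It contains a good explanation for every dataset, even one chosen after the list is known. If the centers were selected privately, publishing the list costs no further privacy.

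### 1.1 Our Results

> **Key Contributions and Findings**
> - For $d\ge36\ln k$, we determine the trade-off between list length and $k$-medians cost up to constants, for every list length.
> - A list of $O_\varepsilon(kd/\log k)$ trees already achieves $(1+\varepsilon)\ln k+O_\varepsilon(1)$.
> - The main tool is to reveal the order of the cuts backwards. In that direction, the harm done by a cut is bounded by a martingale that the construction can monitor and stop.

Let $U\subset\mathbb R^d$ consist of $k\ge2$ distinct centers. A *valid tree* $T$ is a binary tree of tests $x_i\le\theta$ with exactly one center in each leaf. Write $T(x)$ for the center in the leaf of $x$.

**Definition 1.1.** An *$m$-tree conversion* for $U$ is a probability distribution on at most $m$ valid trees. It has *factor* $\alpha$ if
$$\mathbb E\,\|x-T(x)\|_1\le\alpha\min_{c\in U}\|x-c\|_1\qquad\text{for every }x\in\mathbb R^d .$$

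By linearity, on every dataset one of its trees costs at most $\alpha$ times the nearest-center assignment.

**Theorem 1.2 (Upper bound).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $d,m\ge1$, every set of $k\ge2$ centers in $\mathbb R^d$ has an $m$-tree conversion with factor at most*
$$(1+\varepsilon)\ln k+C_\varepsilon\,(1+kd/m).$$

**Theorem 1.3 (Lower bound).** *Let $k\ge2$, $d\ge36\ln k$ and $m\ge1$. There are $k$ centers in $\mathbb R^d$ with the following property. For any $m$ valid trees, there is a dataset on which each of them costs at least $\max\{\tfrac15\log_2k,\ kd/(7m)\}$ times the nearest-center assignment.*

The coefficient of $\ln k$ in Theorem 1.2 cannot be lowered below $1$: in unrestricted dimension, there are instances on which every tree loses a factor $(1-o(1))\ln k$ [7, Theorem 2].

A distribution on $m$ trees can be replaced by a uniform choice among $2^b\ge m/\varepsilon$ seeds, with no probability growing by more than a factor $1+\varepsilon$. So for $d\ge36\ln k$, the worst-case number of random bits needed for factor $O(\log k)$ is $\log_2(kd/\ln k)\pm O(1)$.

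**Theorem 1.4 (Deterministic construction).** *For rational centers, an $m$-tree conversion with factor $O(\log^2k+kd/m)$ can be computed deterministically in polynomial time.*

**Corollary 1.5 (Other objectives).** *Fix $p\ge1$ and replace $\|\cdot\|_1$ by $\|\cdot\|_p^p$ in Definition 1.1. Factor $O_p(k^{p-1}\log k+k^pd/m)$ is always achievable. If $d\ge36\ln k$ and $m\le kd/\ln k$, the best worst-case factor is $\Theta_p(k^pd/m)$.*

## 2 Oblivious and Deterministic Explanations

One group of algorithms is *deterministic and reads the data*. Dasgupta, Frost, Moshkovitz and Rashtchian [2] introduced the model, with a greedy $O(k)$ bound and an $\Omega(\log k)$ lower bound. Laber and Murtinho [3] obtained $O(d\log k)$. Exact dynamic programs, exponential in $d$, appear in [9] and [1, Appendix F].

A second group is *randomized and oblivious*. Gamlath, Jia, Polak and Svensson [4] proved a factor $O(\log^2k)$. Makarychev and Shan [5] and Esfandiari, Mirrokni and Narayanan [6] proved $O(\log k\log\log k)$. The closest work to ours is the $1+H_{k-1}$ analysis of Gupta, Pittu, Svensson and Yuan [7]; Makarychev and Shan [8] also proved $O(\log k)$. These algorithms draw their cuts from continuous distributions. Theorem 1.2 recovers the leading term of [7], up to $1+\varepsilon$, with a support of optimal order.

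Our question is analogous to one studied for tree metrics by Charikar, Chekuri, Goel, Guha and Plotkin [10], who showed that $O(n\log n)$ trees suffice to approximate an $n$-point metric. Their problem has one constraint per pair of points, while ours has one for every $x\in\mathbb R^d$.

Several ingredients are borrowed. Ordering cuts by independent clocks comes from [7], and our clocks are a discretized form of priority sampling [11]. Freezing variables near an endangered constraint follows Beck [12]. Lemma 4.1 uses the standard vertex argument of discrepancy theory [13]. The center sets in Theorem 1.3 come from [2, 6], and the change of coordinates in Corollary 1.5 comes from [4, 5].

## 3 Framework Overview

**Displacement.** A conversion has *displacement* $\Delta$ if $\mathbb E\|T(x)-c\|_1\le\Delta\|x-c\|_1$ for every point $x$ and every center $c$. Its factor is then at most $1+\Delta$. We prove our upper bounds in this stronger form.

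**Cuts.** Let $\varepsilon=1/s$ for an integer $s\ge10$. A *level* is an integer power of $1+\varepsilon$. On each axis, divide every gap between consecutive distinct center coordinates into $s+1$ equal parts, using $s$ cuts. The *weight* $z_\omega$ of such a cut $\omega$ is the largest level not exceeding the length of a part. The resulting set $\Omega$ has at most $M:=skd$ cuts.

Let $S(a,b)$ be the set of cuts separating $a$ from $b$, and put $z(Q)=\sum_{\omega\in Q}z_\omega$. For all points $x$ and centers $c,u$,
$$z(S(x,c))\le\|x-c\|_1,\qquad \|u-c\|_1\le(1+\varepsilon)^2\,z(S(u,c)).\tag{1}$$
For the first inequality, charge each cut to the adjacent part on the side of $c$. For the second, a gap of length $g$ carries weight at least $sg/((s+1)(1+\varepsilon))=g/(1+\varepsilon)^2$.

**Orders.** An order on $\Omega$ defines a valid tree: each node uses the first cut that splits its centers. For a fixed $x$, say that center $w$ *beats* center $v$ if the first cut of $S(w,v)$ leaves $x$ with $w$. This is the lexicographic order on the indicator vectors of the sets $S(x,v)$, so it is a total order. The center $T(x)$ beats every other center $v$, because the node at which they part uses the first cut separating them.

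**Plan.** We order cuts by random priorities, with $\Pr[\text{priority of }\omega\ge\lambda]\approx z_\omega/\lambda$. When $m\approx kd/\ln k$, a cut may reach its highest priorities in only a constant number of trees, which is too few for a union bound. We therefore grow the priorities from below, in all trees at once, and stop promoting a cut when the harm it can do drifts from its mean. Section 4 handles the easier parameter ranges, and Section 5 carries out this plan.

## 4 High Dimensions and Very Short Lists

**Lemma 4.1 (Splitting the axes).** *Suppose displacement $f(k)+Ckd/m$ is achievable whenever $m=1$, and whenever $d\le3k^2$ and $m\le kd$. Then displacement $f(k)+C(1+4kd/m)$ is achievable for all $d$ and $m$.*

*Proof.* If $d\le3k^2$ and $m>kd$, use only $kd$ trees. Now let $d>3k^2$.

Take $\gamma\in\mathbb R^d_{\ge0}$ with $n$ nonzero entries. Consider the vectors $\sigma\in[-1,1]^n$, indexed by these entries, that satisfy
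$$\sum_i\sigma_i=0,\qquad \sum_i\sigma_i\gamma_i|u_i-v_i|=0\quad\text{for all }u,v\in U.$$
A vertex of this polytope has at most $\binom k2+1\le k^2/2$ entries outside $\{\pm1\}$. By the first equation, at most $n/2$ entries equal $1$ and at most $n/2$ equal $-1$. So the two vectors $(\gamma_i(1\pm\sigma_i))_i$ each have at most $(n+k^2)/2$ nonzero entries. They average to $\gamma$ and give the same weighted distances between centers as $\gamma$.

Let $h$ be the largest power of two with $h\le\min\{m,d/k^2\}$. Repeated halving of the all-ones vector gives $h$ vectors that average to it. Each preserves all distances between centers and has $d'\le d/h+k^2\le2d/h$ nonzero entries.

For each such vector $\gamma$, keep the axes in its support, scale axis $i$ by $\gamma_i$, and build a conversion with $m'=\lfloor m/h\rfloor$ trees. We have $d'/m'\le4d/m$, and by the choice of $h$ either $m'=1$ or $d'\le3k^2$. In the original coordinates this conversion satisfies
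$$\mathbb E\|T(x)-c\|_1\le\big(f(k)+C(1+4kd/m)\big)\sum_i\gamma_i|x_i-c_i|.$$
Mix the $h$ conversions uniformly. ∎

**Proposition 4.2 (Cyclic shifts).** *Displacement $O(kd/m+H_m\log(km))$ is achievable. For rational centers, the construction is deterministic and takes time polynomial in $m$ and the input size.*

*Proof.* Take $s=10$. Put $\nu_1=m$ and $\nu_j=m/(jH_m)$ for $2\le j\le m$, so the $\nu_j$ have average at most $2$. Give each cut an independent uniform shift $t_\omega$ modulo $m$. Tree $j$ orders the cuts by decreasing priority $z_\omega\nu_{j+t_\omega}$, with indices taken modulo $m$.

Let $y=M/m+2H_m\lceil\ln(k^2m)\rceil$. Fix a tree and centers $c\ne u$, and put $\lambda=z(S(c,u))/y$. A cut with $z_\omega\ge\lambda/m$ has priority at least $\lambda$ with probability at least $\min\{1,z_\omega/(2H_m\lambda)\}$. The remaining cuts have total weight at most $M\lambda/m$. Hence the probability that no cut of $S(c,u)$ has priority at least $\lambda$ is at most
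$$\exp\big(-(y-M/m)/(2H_m)\big)\le1/(k^2m).$$
The expected number of such failures is below $1$. Each failure probability is an explicit product, so the method of conditional expectations finds shifts with no failure.

If $T_j(x)=u\neq c$, the first cut of $S(c,u)$ lies in $S(x,c)$. Therefore
$$z(S(c,u))\le y\sum_{\omega\in S(x,c)}z_\omega\nu_{j+t_\omega}.$$
Average over $j$ and apply (1). ∎

*Proof of Theorem 1.4.* Assume $m\le kd$, and combine Proposition 4.2 with Lemma 4.1. Each reduced instance uses at most $3k^3$ trees. To keep the numbers short, round the entries of $\gamma$ down to multiples of $1/(2h)$ after each halving. The vectors then average to at most the all-ones vector, and distances between centers shrink by at most a factor $2$ in total. ∎

## 5 The Critical Range

Proposition 4.2 gives the bound of Theorem 1.2 when $m=1$. For $d\le3k^2$ and $m\le kd$, it also does so when $m\le kd/\ln^2k$ or when $k$ is bounded in terms of $\varepsilon$. By Lemma 4.1 we may therefore assume
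$$d\le3k^2,\qquad kd/\ln^2k\le m\le kd.$$
We fix a constant $A$ that is large in terms of $\varepsilon$, and take $k$ large in terms of both. All $o(1)$ terms refer to $k\to\infty$.

### 5.1 The construction

Let $M_z$ be the number of cuts of weight $z$. For $M_z>0$, put $J_z=A\ln(eM/M_z)\ge A$. The *cap* $\kappa_\omega$ of a cut of weight $z$ is the largest level not exceeding $mz/J_z$. Since $J_z\le m$ for large $k$,
$$z_\omega\le\kappa_\omega\le mz_\omega/A .$$

Each tree $j\in[m]$ has a *pool* $P_j$, initially $\Omega$. Each pair $(\omega,j)$ has a *stake*, initially $z_\omega$.

> **Backward construction.** Go through the levels $\lambda$ in increasing order. In round $\lambda$, treat the pairs $(\omega,j)$ with $\omega\in P_j$ and stake $\lambda$ one at a time, in a fixed order.
>
> - If $\lambda=\kappa_\omega$ or $\omega$ is frozen (defined below), remove $\omega$ from $P_j$ and leave the stake unchanged.
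> - Otherwise toss a coin. With probability $1/(1+\varepsilon)$, multiply the stake by $1+\varepsilon$. With the remaining probability, set the stake to $0$ and remove $\omega$ from $P_j$.
>
> A cut removed from $P_j$ in round $\lambda$ has *priority* $\pi_j(\omega)=\lambda$. The tree $T_j$ uses the cuts in reverse order of removal.

Every stake is a martingale, and each step changes at most one stake. During round $\lambda$, every cut still in a pool has stake at least $\lambda$ there.

**Freezing.** A cut $\omega$ is *exposed* to $c$ in tree $j$ if $S(c,u)\cap P_j=\{\omega\}$ for some center $u$. Once exposed, it remains so until it leaves the pool. Let $F_j(c,\omega)$ be the stake of $(\omega,j)$, stopped when $\omega$ is first exposed to $c$.

A *run* is a center $c$ together with a nonempty set $R$ of cuts, consisting of the first $n$ cuts of one weight that are met when leaving $c$ along one axis in one direction. Its *load* is $\sum_j\sum_{\omega\in R}F_j(c,\omega)$, which starts at $mz(R)$. As soon as the load differs from $mz(R)$ by more than $\varepsilon mz(R)$, the run *fails*, and every cut of $R$ becomes *frozen* in all trees.

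One step changes a load by at most $mz(R)/A\le\varepsilon mz(R)$, and the load of a failed run never changes again. Every set $K=S(x,c)$ is a disjoint union of runs of $c$. So at all times, and for every outcome of the coins,
$$\Big|\sum_j\sum_{\omega\in K}F_j(c,\omega)-mz(K)\Big|\le2\varepsilon\,mz(K).\tag{2}$$

**Ideal priorities.** Give each pair its own sequence of coins, and let $\pi^0_j(\omega)\ge\pi_j(\omega)$ be the priority it would receive without freezing. The ideal priorities are independent. For all real $\lambda>0$,
$$\Pr[\pi_j^0(\omega)\ge\lambda]\le z_\omega/\lambda,\tag{3}$$
with equality when $\lambda$ is a level in $[z_\omega,\kappa_\omega]$.

A pair $(\omega,j)$ is *lost* if $\omega\in P_j$ at the moment $\omega$ is frozen. All other pairs receive their ideal priority. We discard every tree with more than
$$L:=4kd/(\varepsilon m)$$
lost pairs. The conversion is the uniform distribution on the trees that are kept.

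### 5.2 Freezing is rare

**Lemma 5.1.** *Let $W$ be the sum of the stakes of a fixed set of pairs, each stopped at its own stopping time. Suppose each summand stays at most $\lambda$, and let $W_0$ be the initial value of $W$. Then*
$$\Pr\big[\,|W-W_0|>\varepsilon W_0\text{ at some time}\,\big]\le2e^{-\varepsilon^2W_0/(3\lambda)}.$$

*Proof.* Let $\theta=\pm\varepsilon$, and take the product of $1+\theta X/\lambda$ over the summands $X$. Only one factor moves at a time, so the product is a nonnegative martingale. It starts at no more than $e^{\theta W_0/\lambda}$, and by convexity it is always at least $(1+\theta)^{W/\lambda}$. The maximal inequality bounds each tail by
$$\big(e^\theta/(1+\theta)^{1+\theta}\big)^{W_0/\lambda}\le e^{-\varepsilon^2W_0/(3\lambda)}.\qquad∎$$

**Lemma 5.2.** *With probability at least $3/4$, at most $\varepsilon m$ trees are discarded.*

*Proof.* A run of $n$ cuts of weight $z$ can fail only in a round $\lambda$ between $z$ and the cap. Put $\mu=mnz/\lambda\ge nJ_z$. Through round $\lambda$ its stakes are at most $2\lambda$. By Lemma 5.1, it fails in that round with probability at most $2e^{-\varepsilon^2\mu/6}$.

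Every pair lost through this failure has ideal priority at least $\lambda$. The number of the run's pairs with this property is binomial with mean $\mu\geq 1$, so its second moment is at most $2\mu^2$. By Cauchy–Schwarz, the expected loss from this run and round is at most
$$2\mu e^{-\varepsilon^2\mu/12}\le\mu^{-2}e^{-\mu/A}\le\mu^{-2}M_z/M.$$
The first inequality holds because $\mu\ge A$ and $A$ is large. The second holds because $\mu\ge J_z$.

For fixed $n$ and $z$ there are at most $2kd$ runs, and the values of $\mu$ form a geometric progression starting at no less than $nA$. The sum of $\mu^{-2}$ over all $n$ and $\lambda$ is therefore at most $4/(\varepsilon A^2)\le1/2$. So the expected number of lost pairs is at most $kd\sum_zM_z/M\le kd$. With probability at least $3/4$, at most $4kd=\varepsilon mL$ pairs are lost. ∎

### 5.3 Distant centers are separated early

For centers $c\neq u$ and $t>0$, put $\lambda=z(S(c,u))/t$. Call $c,u$ *$t$-separated* in tree $j$ if $S(c,u)$ contains either a cut of weight at least $\lambda$, or at least $s+L$ cuts of ideal priority at least $\lambda$. This event depends only on the ideal priorities of tree $j$.

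In a kept tree, either alternative gives $s$ cuts of $S(c,u)$ with actual priority at least $\lambda$. For the first alternative, take the $s$ cuts in the same gap.

**Lemma 5.3.** *There is a number $y=(1+O(\varepsilon))\ln k+O_\varepsilon(1+kd/m)$ such that, in each tree, any two centers fail to be $y$-separated with probability at most $k^{-1-\varepsilon}$, and fail to be $6y$-separated with probability at most $k^{-6}$.*

*Proof.* We first bound the total weight of the cuts whose cap is below a given $\lambda$. If the cuts of weight $z$ have such a cap, then $v:=mz/(2\lambda)<J_z$, which means $M_z<eMe^{-v/A}$. The possible values of $v$ lie in a geometric progression of ratio $1+\varepsilon$. So the total weight is at most
$$\frac{2eM\lambda}{m}\sum_vve^{-v/A}\le B\lambda,\qquad\text{for some } B=O_\varepsilon(kd/m)\text{ independent of }\lambda.$$
Define
$$y=B+\frac{1+\varepsilon}{1-\varepsilon}\Big((1+\varepsilon)\ln k+(s+L)\ln s\Big).$$

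Now let $\lambda=z(S(c,u))/t$, and suppose all cuts of $S(c,u)$ have weight below $\lambda$. Let $X$ count those of ideal priority at least $\lambda$. It is a sum of independent indicators, and $\mathbb EX\ge(t-B)/(1+\varepsilon)$ by the equality case of (3). Hence
$$\Pr[X<s+L]\le s^{s+L}\,\mathbb E[\varepsilon^X]\le s^{s+L}e^{-(1-\varepsilon)\mathbb EX}.$$
Substitute $t=y$ and $t=6y$. ∎

Since $mk^2\le3k^5$, with probability $1-o(1)$ all pairs of centers are $6y$-separated in all trees.

Call tree $j$ *bad for $c$* if some other center is not $y$-separated from $c$ in it. This event has probability at most $k^{-\varepsilon}$ and is decreasing in the ideal priorities. By Harris's inequality and (3),
$$\Pr[\,j\text{ is bad for }c\text{ and }\pi_j^0(\omega)\ge\lambda\,]\le k^{-\varepsilon}z_\omega/\lambda.\tag{4}$$

### 5.4 Following one point backwards

Fix a point $x$ and a center $c$, and put $K=S(x,c)$ and $r=z(K)$. If $K$ is empty, every tree sends $x$ to $c$, so assume $r>0$.

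Let $\pi_j^{(i)}$ be the $i$th largest priority in $K$ in tree $j$, or $0$ if $|K|<i$. Let $\lambda_1$ be the least level that is at least $k^\varepsilon r$, and let $\tau$ be the start of round $\lambda_1$. Until time $\tau$, the stakes of cuts in $K$ are at most $\lambda_1$. Let $N_j$ be the size of $K\cap P_j$ at time $\tau$, and define
$$V_j=\begin{cases}\pi_j^{(s)}/\lambda_1&\text{if }N_j\le1,\\ N_j&\text{if }N_j\ge2,\end{cases}
\qquad
\xi_j=\max\big\{\pi_j^{(1)}\mathbf 1[j\text{ is bad for }c],\ \ \pi_j^{(2)}\mathbf 1[N_j\ge2]\big\}.$$
Superscripts $\tau$ and $\mathrm{end}$ denote values at time $\tau$ and at the end of the construction.

**Lemma 5.4 (Anchor lemma).** *For each tree $j$ there are a number $\beta_j\in[0,\pi_j^{(1)}]$ and, for each $\omega\in K$, a copy $G_j(\omega)$ of the stake of $(\omega,j)$ stopped at a stopping time, such that:*

*(a) fewer than $s$ cuts of $S(c,T_j(x))$ have priority above $\beta_j$;*

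*(b)* $\displaystyle\ \beta_j\le\sum_{\omega\in K}\big[G_j^\tau(\omega)+F_j^{\rm end}(c,\omega)-F_j^\tau(c,\omega)\big]+\lambda_1V_j+\xi_j .$

*Proof.* We omit the index $j$. The *trace* of a center $v$ is $S(x,v)\cap P$. If two centers have the same trace, all cuts between them have been removed, so it is already decided which beats the other.

*Step 1: the anchor.* We maintain a center $w$, initially $c$. At the start and after each removal, check whether some center has a trace strictly contained in that of $w$. If so, choose an inclusion-minimal such trace by a fixed rule, and *move* $w$ to the center that beats all others with that trace. After each check, two invariants hold:

1. No center has a trace strictly contained in that of $w$.
2. The anchor $w$ beats every other center with the same trace.

The first holds by construction. The second is clear after a move, and at the start, when all traces are distinct. It remains to consider a removal of a cut $\omega$ that causes no move but makes the trace of some $v$ equal to that of $w$. Then $\omega$ is the last cut of $S(v,w)$ to be removed, so it comes first in the tree's order. If $\omega$ separated $x$ from $w$, the previous trace of $v$ would have been strictly contained in that of $w$. Hence $w$ beats $v$.

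At the end all traces are empty, so $w=T(x)$.

*Step 2: the last move.* The anchor's trace starts as $K$ and only shrinks. Let $b$ be the round of the last move, with $b=0$ if there is no move after the initial check. Put $\beta=\max\{b,\pi^{(s)}\}$.

If the anchor never moves, (a) is trivial. Otherwise, just after the last move,
$$S(c,w)\cap P\subseteq(K\cup S(x,w))\cap P\subseteq K.$$
So every cut of $S(c,T(x))$ with priority above $b$ lies in $K$, and (a) follows.

Let $G(\omega)$ be the stake of $\omega$, stopped when a move drops $\omega$ from the anchor's trace. A move in round $b$ drops a cut of $K$ that is still in the pool, and that cut has stake at least $b$. Therefore $\beta\le\pi^{(1)}$ and
$$b\le\sum_{\omega\in K}G^{\rm end}(\omega).\tag{5}$$

*Step 3: a single remaining cut.* Suppose that $K\cap P=\{\omega\}$ at some time. Since $S(x,v)=K\,\triangle\,S(c,v)$, a center $v$ has empty trace exactly when $S(c,v)\cap P=\{\omega\}$. By the first invariant, $\omega$ lies in the anchor's trace if and only if it has not yet been exposed to $c$.

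*Step 4: proof of (b).* If $N\le1$, Step 3 shows that $G(\omega)$ and $F(c,\omega)$ have the same increments after $\tau$, for every $\omega\in K$. Then (b) follows from (5) and $\pi^{(s)}=\lambda_1V$.

Now let $N\ge2$. Within $K$, only the $N$ cuts in the pool at time $\tau$ can change their $F$-value later, and each has $F^\tau\le\lambda_1$. So the right side of (b) is at least $\pi^{(2)}+F^{\rm end}(c,\omega_1)$, where $\omega_1$ is the last cut of $K$ to be removed. This suffices if $b\le\pi^{(2)}$.

If $b>\pi^{(2)}$, then $K\cap P\subseteq\{\omega_1\}$ throughout round $b$, and the last move drops $\omega_1$. By Step 3, this is the moment at which $\omega_1$ is first exposed to $c$. Hence $F^{\rm end}(c,\omega_1)\ge b$, and (b) holds again. ∎

### 5.5 All points at once

**Lemma 5.5.** *With probability $1-o(1)$, the following hold simultaneously for all $x$ and $c$ with $r>0$:*
$$\sum_j\sum_{\omega\in K}G_j^\tau(\omega)\le(1+\varepsilon)mr,\qquad \lambda_1\sum_jV_j\le10\varepsilon mr,\qquad\sum_j\xi_j\le3\varepsilon mr.$$

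*Proof.* These quantities depend only on $(c,K)$, for which there are at most $k(sk)^d$ choices. Put $\rho=r/\lambda_1\in[k^{-\varepsilon}/2,k^{-\varepsilon}]$. Then $m\rho\ge dk^{0.9}/(2\ln^2k)$, so a failure probability of $e^{-\Omega_\varepsilon(m\rho)}$ survives a union bound over all choices.

*First sum.* By Lemma 5.1, the bound fails with probability at most $2e^{-\varepsilon^2m\rho/3}$.

*Second sum.* The value $V_j$ is nondecreasing in the priorities. We may therefore use the ideal priorities, for which the trees are independent. By (3), the probability that at least $n$ cuts of $K$ reach $\lambda$ is at most $(r/\lambda)^n/n!$. Thus
$$\mathbb E\,\pi_j^{(s)}\le\int_0^\infty\min\Big\{1,\Big(\frac{er}{s\lambda}\Big)^s\Big\}\,d\lambda=\frac{er}{s-1}\le4\varepsilon r .$$
When $N_j\le1$ we have $V_j<1$, and so $e^{V_j}\le1+2V_j$. Hence, for large $k$,
$$\mathbb Ee^{V_j}\le1+8\varepsilon\rho+\sum_{n\ge2}\frac{(e\rho)^n}{n!}\le1+9\varepsilon\rho .$$
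The bound therefore fails with probability at most $e^{-\varepsilon m\rho}$.

*Third sum.* Here we use a different union bound. Take a center $c$, a nonempty set $Q\subseteq\Omega$, and a level $\lambda\in[\varepsilon z(Q),mz(Q)]$. Let $X(c,Q,\lambda)$ count the trees in which at least one of the following holds:

- the tree is bad for $c$, and some cut of $Q$ has ideal priority at least $\lambda$;
- $\lambda\ge k^\varepsilon z(Q)$, and two cuts of $Q$ have ideal priority at least $\lambda$.

By (3) and (4), $X$ is binomial with mean at most $2k^{-\varepsilon}mz(Q)/\lambda$. For
$$t=k^{-\varepsilon/2}\,mz(Q)/\lambda+30|Q|/\varepsilon,$$
the Chernoff bound gives
$$\Pr[X\ge t]\le(e\,\mathbb EX/t)^t\le k^{-\varepsilon t/3}\le k^{-10|Q|}.$$
There are at most $M^n\le k^{4n}$ sets $Q$ of size $n$. Each comes with $k$ centers and $O_\varepsilon(\log k)$ levels. So with probability $1-o(1)$ we have $X<t$ for all triples $(c,Q,\lambda)$.

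Now fix $(c,K)$, and let $K_\lambda=\{\omega\in K:\kappa_\omega\ge\lambda\}$. A tree with $\xi_j=\lambda\ge\varepsilon r$ is counted by $X(c,K_\lambda,\lambda)$. Summing over the levels in $[\varepsilon r,mr]$ for which $K_\lambda$ is nonempty,
$$\sum_j\xi_j\le\varepsilon mr+O_\varepsilon(\log k)\,k^{-\varepsilon/2}mr+\frac{30}{\varepsilon}\sum_{\omega\in K}\ \sum_{\lambda\le\kappa_\omega}\lambda .$$
The innermost sum is at most $2\kappa_\omega/\varepsilon\le2mz_\omega/(\varepsilon A)$. For $A\ge60/\varepsilon^3$ and large $k$, each of the three terms is at most $\varepsilon mr$. ∎

### 5.6 Proof of Theorem 1.2

With probability at least $3/4-o(1)$, the conclusions of Lemmas 5.2 and 5.5 hold and all pairs of centers are $6y$-separated in all trees. Fix such an outcome, and take any $x$ and $c$ with $r>0$.

Sum Lemma 5.4(b) over all $m$ trees. By (2), the $F$-terms contribute at most $4\varepsilon mr$. Together with Lemma 5.5, this gives
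$$\sum_j\beta_j\le(1+18\varepsilon)mr.$$

Suppose tree $j$ is kept and $T_j(x)\ne c$. If these two centers are $t$-separated, then $s$ cuts between them have priority at least $z(S(c,T_j(x)))/t$. By Lemma 5.4(a),
$$z(S(c,T_j(x)))\le t\beta_j.$$
We may take $t=y$ unless $j$ is bad for $c$. In that case we take $t=6y$ and use $\beta_j\le\pi_j^{(1)}\le\xi_j$. Thus
$$\sum_{j\text{ kept}}z(S(c,T_j(x)))\le y\sum_j\beta_j+6y\sum_j\xi_j\le(1+36\varepsilon)\,y\,mr.$$

At least $(1-\varepsilon)m$ trees are kept. By (1), the displacement is at most
$$\frac{(1+\varepsilon)^2(1+36\varepsilon)}{1-\varepsilon}\,y=(1+O(\varepsilon))\ln k+O_\varepsilon(1+kd/m).$$
Rescaling $\varepsilon$ completes the proof. ∎

## 6 Lower Bounds and Other Objectives

*Proof of Theorem 1.3.* We give one center set for each term of the maximum.

*The term $kd/(7m)$.* On each axis, let the coordinates of the centers be an independent uniform permutation of $\{1,\dots,k\}$. Two centers differ on each axis by $(k+1)/3$ in expectation. By Hoeffding's inequality, their distance is below $kd/6$ with probability at most $e^{-d/18}\le k^{-2}$. Fix an outcome in which all distances are at least $kd/6$.

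The root test $x_i\le\theta$ of a valid tree has $1\le\theta<k$. Let $c$ be the center with $c_i=\lfloor\theta\rfloor$. The tree sends the point $c+e_i$ to a different center, at distance at least $kd/6-1\ge kd/7$; here we used $kd\ge50$. Take one such point for each of the $m$ trees. The nearest-center cost of this dataset is at most $m$, and every tree pays at least $kd/7$.

*The term $\frac15\log_2k$.* This is the argument of [2]. Hoeffding's inequality gives $k$ centers in $\{0,1\}^d$ at pairwise distances at least $d/4$. Let the dataset consist of their $kd$ hypercube neighbors, which have nearest-center cost $kd$.

In a valid tree, the tests on the path to a center $c$ use distinct axes, and each sends one neighbor of $c$ to a different center. The leaves have average depth at least $\log_2k$. So every tree pays at least $k(d/4-1)\log_2k\ge\frac15kd\log_2k$. ∎

*Proof of Corollary 1.5.* Let $U_i$ be the set of $i$th coordinates of the centers, and define
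$$\varphi_i(\theta)=\int_0^\theta p\,\mathrm{dist}(t,U_i)^{p-1}\,dt.$$
Each $\varphi_i$ is an increasing bijection of $\mathbb R$, so valid trees for $\varphi(U)$ pull back to valid trees for $U$. For a center $c$ and any $x$, we have $\|\varphi(x)-\varphi(c)\|_1\le\|x-c\|_p^p$.

A gap of length $g$ is mapped to one of length $g^p/2^{p-1}$. Each axis has fewer than $k$ gaps, so Hölder's inequality gives $\|u-c\|_p^p\le(2k)^{p-1}\|\varphi(u)-\varphi(c)\|_1$ for centers $u,c$. Displacement $\Delta$ for $\varphi(U)$ therefore yields
$$\mathbb E\|x-T(x)\|_p^p\le2^{p-1}\big(1+(2k)^{p-1}\Delta\big)\|x-c\|_p^p.$$
The proof of Theorem 1.2 supplies $\Delta=O(\log k+kd/m)$.

For the lower bound, use the first instance above. Each data point has nearest-center cost at most $1$. In each tree, some point pays at least $(kd/7)^p/d^{p-1}=(k/7)^pd$. ∎

## 7 Limitations: efficiency, dimension, and lower-order terms

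**The optimal lists are not explicit.** In the range of Section 5, the backward construction runs in randomized polynomial time for fixed $\varepsilon$. We do not know how to certify its output efficiently or how to derandomize it. Theorem 1.4 matches the lower bound only for $m=O(kd/\log^2k)$.

**Tightness needs logarithmic dimension.** The upper bounds hold for all $d$, but the lower bounds assume $d\ge36\ln k$. For $p>1$, we also do not determine the trade-off beyond $m=kd/\ln k$.

**The exact harmonic bound is not reached.** Theorem 1.2 loses $\varepsilon\ln k$ and an unoptimized additive constant. The list length needed for the exact factor $1+H_{k-1}$ remains open.

## 8 Conclusion

In dimension $d\ge36\ln k$, a single tree chosen without the data can lose a factor of order $kd$. The worst-case loss falls in inverse proportion to the number of trees until it reaches the ordinary price of explainability, at about $kd/\ln k$ trees. A list of that order, fixed from the centers alone, serves every dataset nearly as well as the worst-case guarantee of Random Thresholds.

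## References

[1] J. Kulkarni. Early Discoveries of Algorithmist I: Promise of Provable Algorithm Synthesis at Scale. arXiv:2603.22363, 2026.

[2] S. Dasgupta, N. Frost, M. Moshkovitz, C. Rashtchian. Explainable $k$-Means and $k$-Medians Clustering. ICML 2020.

[3] E. Laber, L. Murtinho. On the Price of Explainability for Some Clustering Problems. ICML 2021.

[4] B. Gamlath, X. Jia, A. Polak, O. Svensson. Nearly-Tight and Oblivious Algorithms for Explainable Clustering. NeurIPS 2021.

[5] K. Makarychev, L. Shan. Near-Optimal Algorithms for Explainable $k$-Medians and $k$-Means. ICML 2021.

[6] H. Esfandiari, V. Mirrokni, S. Narayanan. Almost Tight Approximation Algorithms for Explainable Clustering. SODA 2022.

[7] A. Gupta, M. R. Pittu, O. Svensson, R. Yuan. The Price of Explainability for Clustering. FOCS 2023; arXiv:2304.09743.

[8] K. Makarychev, L. Shan. Random Cuts Are Optimal for Explainable $k$-Medians. NeurIPS 2023.

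[9] S. Bandyapadhyay, F. V. Fomin, P. A. Golovach, W. Lochet, N. Purohit, K. Simonov. How to Find a Good Explanation for Clustering? AAAI 2022.

[10] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a Finite Metric by a Small Number of Tree Metrics. FOCS 1998.

[11] N. Duffield, C. Lund, M. Thorup. Priority Sampling for Estimation of Arbitrary Subset Sums. *Journal of the ACM* 54, 2007.

[12] J. Beck. An Algorithmic Approach to the Lovász Local Lemma I. *Random Structures & Algorithms* 2, 1991.

[13] J. Beck, T. Fiala. "Integer-Making" Theorems. *Discrete Applied Mathematics* 3, 1981.
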